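# The Reach of Denoising Acceleration: A Sharp Ceiling for Bounded Targets and the Curves a Nearly Certain Arm Can Draw

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoising acceleration (accel), introduced by Rao et al., estimates the uncertainty of a flow-matching (FM) policy from the velocity changes in one sampling pass. We study what this read can do when the field is exact and the sampler takes $T$ uniform Euler steps.

For every target within distance $R$ of its mean, in any dimension, the expected numerator of accel over the first $p$ steps is at most $18R\sqrt{T(p-1)/(T-p+1)}$. This is sharp up to a universal constant when $R$ is large in terms of $T$ and the dimension is at least $C_TR^2$.

The matching examples come from a threshold theorem, for fixed $T$ and $R\to\infty$. Suppose that one block of coordinates is nearly certain and the others have radius $R$. An explicit functional $\rho$ decides which curves $b$ the predictions in that block can follow. If $\rho(b)/R$ stays below one, some target draws $b$ for nearly all noise. If it stays above one, no target does, provided the block has size $O(R)$ and all predictions are prescribed to accuracy $o(1/R)$, with the other block held constant.

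Consequently, in high dimension, two targets with small per-coordinate spread $\sigma$ can have almost identical mean, covariance and resampling spread, yet accel of orders $\sigma$ and at most $\sigma^2$. The per-arm read can also point to the wrong arm.

## 1 Introduction

> *"There's no art to find the mind's construction in the face."*
> — Shakespeare, *Macbeth*

An FM action head produces a sequence of velocities every time it acts. Rao et al. (2026) turn this sequence into an uncertainty score by dividing its total variation by its mean speed. They prove that the score vanishes for a point mass. For a fixed target shape shrunk by a factor $\sigma\to0$, they show that it scales as $\sigma^2$. They also compute it separately on each arm of a robot to locate the uncertainty.

These guarantees describe the neighborhood of a point mass in a fixed dimension. A deployed sampler takes a few Euler steps in a large action space, and its iterates need not follow the marginals of the flow. This raises a question: *which denoising traces can an exact field produce?*

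The answer limits every interpretation of the score. A trace that no exact field produces is evidence of model error. A trace that a nearly certain arm can produce does not prove that the arm is uncertain. Our contributions are as follows.

- **A sharp ceiling.** Every exact Euler path of a bounded target obeys a quadratic inequality that can be checked from the pass itself. On the first half of the schedule it limits the expected bend to $O(R\sqrt p)$, where boundedness alone allows order $Rp$. The ceiling is attained for large radius and dimension.
- **An exact threshold for noise-independent traces.** We find in closed form the radius that the other coordinates must have for a nearly certain arm to draw a prescribed curve. The constant is exact in the large-radius limit, at the tolerance stated above.
- **Counterexamples to uniform faithfulness.** The quadratic law for the Euler read has no range of validity that is uniform over dimension and shape. An arm with exponentially small variance can score within a constant factor of the largest possible accel.

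## 2 The Geometry of an Exact Euler Trace

### 2.1 Preliminaries

**Setup.** The target $X\sim\mu$ on $\mathbb R^D$ has bounded support and mean $a^\star$. The exact field is $v(x,s)=(\mathbb E[X\mid x_s=x]-x)/(1-s)$, where $x_s=sX+(1-s)x_0$ and $x_0\sim\mathcal N(0,I)$ is independent of $X$. For $T\ge2$, the sampler sets $v_t=v(x_t,t/T)$ and $x_{t+1}=x_t+v_t/T$. For $2\le p\le T$,

$$
B_p=\sum_{t=1}^{p-1}\|v_t-v_{t-1}\|,\qquad \mathrm{accel}_p=\frac{B_p}{\frac1p\sum_{t<p}\|v_t\|}.
$$

We call $B_p$ the *bend*. Norms are Euclidean for vectors and Frobenius for matrices.

**Predictions.** Put

$$
r_t=\frac t{T-t},\qquad \Delta_t=r_{t+1}-r_t,\qquad z_t=\frac{x_t}{1-t/T}.
$$

Let $m(z,r)$ be the mean of the posterior proportional to $e^{-\|z-rX\|^2/2}\mu(dX)$. Its Jacobian in $z$ is $r$ times the posterior covariance. The *prediction* at step $t$ is $m_t=m(z_t,r_t)=x_t+(1-t/T)v_t$. Substitution gives

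$$
z_{t+1}=z_t+\Delta_tm_t,\qquad v_t=(1+r_t)m_t-z_t,\qquad v_{t+1}-v_t=(1+r_{t+1})(m_{t+1}-m_t).\tag{1}
$$

The output is $x_T=m_{T-1}$. Translating the target translates all predictions and preserves the bend.

### 2.2 Can One Trace Rule Out an Exact Field?

Without a known bound on the actions, it cannot.

> **Proposition 1.** For any $x_0,v_0,\dots,v_{T-1}\in\mathbb R^D$, some finitely supported target has exactly these velocities on its Euler path from $x_0$.

*Proof.* The data determine $z_t$ and $m_t$. Set $F_t(X)=(X-m_t)e^{-\|z_t-r_tX\|^2/2}$. We need $0$ to lie in the convex hull of the range of $(F_t)_{t<T}$. Otherwise there are vectors $\lambda_t$, not all zero, with $\sum_t\langle\lambda_t,F_t(X)\rangle\ge0$ for all $X$. Take the first $t$ with $\lambda_t\ne0$ and let $X=-a\lambda_t$ with $a\to\infty$. Term $t$ becomes negative, and it dominates because $r_t$ increases strictly with $t$. This is a contradiction. ∎

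### 2.3 How Much Can an Exact Path Bend?

A radius bound changes the answer. Define

$$
\Gamma_p=\sqrt{Tr_{p-1}}=\sqrt{\frac{T(p-1)}{T-p+1}},
$$

which is of order $\sqrt p$ when $p\le T/2$.

> **Theorem 1. (Ceiling)** Suppose $\|X-a^\star\|\le R$ almost surely. For every $x_0$ and every $1\le q\le T-1$,
> $$
> \boxed{\;\sum_{t<q}r_t\|m_{t+1}-m_t\|^2\le2r_qR^2+2\langle x_0,m_q-m_0\rangle.\;}\tag{2}
> $$
> For Gaussian $x_0$, the left side has mean at most $8r_qR^2$, and
> $$
> \mathbb EB_p\le18R\,\Gamma_p.
> $$
> Conversely, if $R\ge R_0(T)$ and $D\ge C_TR^2$, some such target has $\mathbb EB_p\ge R\,\Gamma_p/11$.

Apart from $R$, everything in (2) comes from the pass. A learned field that violates it is therefore not the exact field of any target of that radius.

The proof uses the fact that one Euler step tilts the posterior exponentially, and a tilt can only increase the mean of the tilting function. Appendix A gives the details. The converse needs the construction of the next section.

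## 3 Drawing Curves with an Exact Field

### 3.1 The Radius a Curve Requires

Split the action as $X=(X^{(1)},X^{(2)})\in\mathbb R^k\times\mathbb R^n$ and call the first block the *arm*. A *curve* is a sequence $b=(b_0,\dots,b_{T-1})$ in $\mathbb R^k$. Define

$$
A_b(t,j)=\Big\|\sum_{i<t}\Delta_i(b_i-b_j)\Big\|^2,\qquad Q_t=\sum_{i<t}\Delta_i^2,
$$

$$
\boxed{\;\rho(b)^2=\max_{0\le t<j\le T-1}\frac{A_b(j,j)-A_b(t,j)}{Q_j-Q_t}.\;}\tag{3}
$$

The terms with $t=0$ are nonnegative, so $\rho$ is well defined. It is translation invariant and scales linearly with $b$.

For comparison, let $m_t^{\rm cube}$ be the predictions of the uniform law on $\{\pm\sigma\}^n$ along its own Euler path from $x_0^{(2)}$.

### 3.2 Which Curves Can a Nearly Certain Arm Draw?

> **Theorem 2. (Below the threshold)** Fix $T$, $k$ and $\theta\in(0,1)$. There are $\sigma_0,c,R_0>0$ with the following property. If $R\ge R_0$, $\sigma:=R/\sqrt n\le\sigma_0$ and $\rho(b)\le\theta R$, then some target on $\{b_0,\dots,b_{T-1}\}\times\{\pm\sigma\}^n$ satisfies:
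>
> 1. Its mean and covariance are within $e^{-cR^2}$ of $(b_0,0)$ and $0\oplus\sigma^2I_n$.
> 2. With probability $1-o(1)$ over $x_0$ as $R\to\infty$, for every $t$,
> $$
> \|m_t-(b_t,m_t^{\rm cube})\|\le e^{-cR^2},\qquad\|m_t^{\rm cube}\|\le C_T\sigma R.
> $$

The target is chosen before the noise. With $n=\lceil R^8\rceil$, the entire prediction equals $(b_t,0)$ up to $O(R^{-2})$. At that accuracy the condition on $\rho$ cannot be relaxed.

> **Theorem 3. (Above the threshold)** Fix $T$, $k$ and a curve $\beta$. As $R\to\infty$, consider targets on $\mathbb R^k\times\mathbb R^{n(R)}$, with $n(R)$ arbitrary, such that:
>
> - $\|X^{(1)}\|=O(R)$ and $\|X^{(2)}\|\le R$ on the support;
> - $\operatorname{tr}\operatorname{Cov}(X^{(1)})=o(R^2)$;
> - $R\max_t\|m_t-(R\beta_t,0)\|\to0$ in probability.
>
> Then $\rho(\beta)\le1$.

**The mechanism.** The target in Theorem 2 has one component for each step. Component $j$ places the arm at $b_j$ and draws the other coordinates from a random subset of the cube. That subset is just large enough to imitate the whole cube through step $j$. At a later step $t$, its log-likelihood falls short by about $(r_t-r_j)^2R^2/2$.

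Each component thus loses about $\Delta_j^2R^2/2$ immediately after its own step, which lets the next one take over. These losses form the denominator of (3). The numerator is the likelihood cost of moving the arm. Theorem 3 shows that no other design makes a larger loss available. Both proofs are in Appendix B.

## 4 Case Studies

Applying Theorem 2 to a zigzag gives one example that tests several interpretations of accel.

> **Corollary 4.** Fix $2\le p\le T$ and a sufficiently small $\sigma>0$, depending on $T$. Let $\nu=\delta_0\otimes\mathrm{Unif}\{\pm\sigma\}^n$. As $n\to\infty$, there are targets $\mu$ on $\mathbb R\times\mathbb R^n$ whose mean and covariance agree with those of $\nu$ up to $e^{-\Omega(n)}$, such that with probability $1-o(1)$:
>
> 1. From the same noise, the two Euler outputs differ by a fixed vector, up to $e^{-\Omega(n)}$.
> 2. $\mathrm{accel}_p(\mu)\ge\sigma\Gamma_p/11$, while $\mathrm{accel}_p(\nu)\le C_T\sigma^2$.
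> 3. Under $\mu$, the first block alone has $\mathrm{accel}_p\ge p/3$, and the second has $\mathrm{accel}_p\le C_T\sigma^2$.

### 4.1 Does accel Rank Targets by Spread?

By item 1, any fixed number of resamples has essentially the same diameter under $\mu$ and $\nu$. Yet the scores differ by a factor of order at least $1/\sigma$. Moreover, $\mu$ outscores the cube of spread $c_T\sqrt\sigma$, whose variance is larger by a factor of order $1/\sigma$.

This is consistent with the expansion of Rao et al., which fixes the dimension and the rescaled law before sending $\sigma\to0$. It shows that the discrete version of that expansion cannot be made uniform by fixing only the covariance shape.

### 4.2 Does the Per-Arm Read Find the Uncertain Arm?

The triangle inequality gives $\mathrm{accel}_p\le2p$ for every velocity sequence. In item 3, the first block comes within a factor of six of this maximum, although its variance is exponentially small and its resampled outputs agree. The second block carries essentially all the variance and has a small score.

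An exactly certain arm has zero bend. The example shows that, in high dimension, an exponentially small variance can destroy this baseline.

## 5 Related Work

**Single-pass uncertainty.** The score and its local theory are due to Rao et al. (2026). The closest follow-up is Zhao et al. (2026). They show that the score depends on how the field is represented, and that one trace cannot reliably identify the variance in a three-dimensional Gaussian family. They also propose the total variation of the predictions as a score. Theorem 2 prescribes the predictions themselves, so it applies to that score as well.

**Trajectory regularity.** Wan et al. (2024) study attraction and convergence of exact trajectories. Gao and Jiao (2026) find the sharp order $D^{5/4}$ for the root mean square acceleration of the probability flow at one noise level. These results concern the continuous flow, whereas ours concern the Euler iterates. For stochastic sampling, the posterior mean is a martingale, so its expected quadratic variation is at most the target variance; this structure underlies Benton et al. (2024). Inequality (2) is a pathwise counterpart for the deterministic sampler.

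**Random codebooks.** The freezing of a random codebook is the random energy model transition of Derrida (1981), brought to diffusion models by Biroli et al. (2024). Xun and Price (2026) use it for query lower bounds. Codebooks of several sizes appear in Kou and Wang (2026) and in arXiv:2612.27482 and arXiv:2612.31494. We borrow that ingredient and choose the weights so that an exact field hands control to a different codebook at each step. The truncation in Appendix B.2 follows Chatterjee and Diaconis (2018). The Jensen and integration-by-parts comparisons in Appendix B.3 are standard spin-glass tools.

## 6 Conclusions

For targets of large radius $R$ in high dimension, the worst-case bend of an exact Euler path has order $R\Gamma_p$. A nearly certain arm can attain this order, and formula (3) gives the threshold for the noise-independent curves it can draw. A stronger faithfulness theorem for accel needs assumptions beyond exactness and second moments.

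**Limitations and Future Work.** The examples have exponentially many atoms, and $R$ must be large in terms of $T$. They do not show that trained policies behave this way. We do not claim that the ceiling is sharp when $T$ is large relative to $R$. Whether Theorem 3 survives with tolerance $o(R)$ in place of $o(1/R)$ is open.

## Appendix A. A Complete Proof of the Upper Bounds in Theorem 1

Translate so that $a^\star=m_0=0$. Write $d_t=m_{t+1}-m_t$ and $u_t=1+r_t=T/(T-t)$. For $t\le T-2$,

$$
T\Delta_t=u_tu_{t+1},\qquad u_{t+1}\le2u_t,\qquad r_{t+1}\le4r_t\ \text{ if }t\ge1.\tag{4}
$$

### A.1 The Pathwise Inequality

Let $\pi_t$ be the posterior at step $t$, and let $M_t\in[0,R^2]$ be the trace of its covariance. Put $e_t=z_t-r_tm_t$ and $w_t=r_t+r_{t+1}$. By (1),

$$
z_t-r_tX=e_t-r_t(X-m_t),\qquad z_{t+1}-r_{t+1}X=e_t-r_{t+1}(X-m_t).
$$

Hence $\pi_{t+1}\propto e^{\Delta_t\phi}\pi_t$, where

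$$
\phi(X)=\langle e_t,X-m_t\rangle-\tfrac12w_t\|X-m_t\|^2.
$$

The mean of $\phi$ is nondecreasing under this tilt, since its derivative in the tilt parameter is a variance. Comparing the two means gives

$$
w_t\|d_t\|^2\le w_t(M_t-M_{t+1})+2\langle e_t,d_t\rangle.
$$

Let $f_t=e_t-x_0$. Then $f_0=0$ and $f_{t+1}=f_t-r_{t+1}d_t$, so

$$
2\langle f_t,d_t\rangle=\frac{\|f_t\|^2-\|f_{t+1}\|^2}{r_{t+1}}+r_{t+1}\|d_t\|^2.
$$

Therefore

$$
r_t\|d_t\|^2\le w_t(M_t-M_{t+1})+2\langle x_0,d_t\rangle+\frac{\|f_t\|^2-\|f_{t+1}\|^2}{r_{t+1}}.
$$

Sum over $t<q$ and use summation by parts. Since $w_t$ increases, the first terms total at most $w_{q-1}R^2\le2r_qR^2$. Since $1/r_{t+1}$ decreases and $f_0=0$, the last terms total at most zero. This proves (2).

### A.2 Alignment with the Noise

Write $r=r_q$ and $z_q=x_0+r\bar m$. Here $\bar m$ is an average of earlier predictions, so $\|\bar m\|\le R$. Then

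$$
\pi_q\propto e^{r\langle x_0,X\rangle-r^2\|X-\bar m\|^2/2}\mu(dX).
$$

By Jensen's inequality and $\mathbb E_\mu X=0$, the normalizing constant is at least $e^{-r^2R^2}$. A second use of Jensen's inequality gives

$$
e^{r\langle x_0,m_q\rangle}\le\mathbb E_{\pi_q}e^{r\langle x_0,X\rangle}\le e^{r^2R^2}\,\mathbb E_\mu e^{2r\langle x_0,X\rangle}.
$$

The right side has mean at most $e^{3r^2R^2}$ over $x_0$. Thus $\mathbb E\langle x_0,m_q\rangle\le3r_qR^2$. With $a_t=r_t\mathbb E\|d_t\|^2$, inequality (2) yields

$$
\sum_{t<q}a_t\le8r_qR^2=8R^2\sum_{t<q}\Delta_t\qquad\text{for every }q.\tag{5}
$$

### A.3 From Squares to the Bend

Let $q=p-1$. We have $\sum_{t<q}\Delta_t/\sqrt{r_{t+1}}\le2\sqrt{r_q}$. Summation by parts in (5) gives the first bound below, and (4) gives the second:

$$
\sum_{t<q}\frac{a_t}{\sqrt{r_{t+1}}}\le16R^2\sqrt{r_q},\qquad
\sum_{1\le t<q}\frac{u_{t+1}^2\sqrt{r_{t+1}}}{r_t}\le8T\sum_{t<q}\frac{\Delta_t}{\sqrt{r_{t+1}}}\le16T\sqrt{r_q}.
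$$

By Cauchy–Schwarz, $\sum_{1\le t<q}u_{t+1}\mathbb E\|d_t\|\le16R\Gamma_p$. The term $t=0$ is at most $2R\le2R\Gamma_p$. By (1), $\mathbb EB_p\le18R\Gamma_p$. ∎

## Appendix B. A Complete Proof of the Threshold

For a curve $\beta$, write $A=A_\beta$, $\rho=\rho(\beta)$ and

$$
\xi_t=\sum_{i<t}\Delta_i\beta_i,\qquad\eta_t=\xi_t-r_t\beta_t.
$$

Then $A(t,j)=\|\xi_t-r_t\beta_j\|^2$ and $\eta_{i+1}=\eta_i-r_{i+1}(\beta_{i+1}-\beta_i)$.

### B.1 Choosing the Weights

Formula (3) compares a component with earlier steps. It also controls later ones.

> **Proposition B.1.** For $t>j$,
> $$
> A(j,j)-A(t,j)\le\tfrac12\rho^2\big[(r_t-r_j)^2-(Q_t-Q_j)\big].
> $$

*Proof.* The vector $\xi_i-r_i\beta_{i+1}$ is the convex combination $(\Delta_i\eta_i+r_i\eta_{i+1})/r_{i+1}$. Convexity and (3) give

$$
\frac{\Delta_i}{r_{i+1}}\big(\|\eta_{i+1}\|^2-\|\eta_i\|^2\big)\le A(i+1,i+1)-A(i,i+1)\le\rho^2\Delta_i^2.\tag{6}
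$$

Put $c_i=(r_t-r_{i+1})/r_{i+1}$ for $j\le i<t$. These numbers decrease to $c_{t-1}=0$, and

$$
\xi_t-r_t\beta_j=\eta_j-\sum_{j\le i<t}c_i(\eta_{i+1}-\eta_i)=\eta_j-\sum_{j<i<t}(c_{i-1}-c_i)(\eta_i-\eta_j).
$$

Expand the square and use $2\langle\eta_j,\eta_i-\eta_j\rangle\le\|\eta_i\|^2-\|\eta_j\|^2$. Undoing the summation by parts and applying (6),

$$
A(j,j)-A(t,j)\le\sum_{j\le i<t}c_i\big(\|\eta_{i+1}\|^2-\|\eta_i\|^2\big)\le\rho^2\sum_{j\le i<t}\Delta_i(r_t-r_{i+1}).
$$

The last sum equals $\sum_{j\le i<l<t}\Delta_i\Delta_l$, which is half the bracket in the statement. ∎

> **Proposition B.2.** Suppose $\rho\le\theta<1$. Set $\lambda=(1+\theta^2)/2$, $g=(1-\theta^2)\Delta_0^2/2$ and
> $$
> \kappa_j=\lambda Q_j-A(j,j),\qquad\mathrm{cost}(t,j)=\kappa_j+A(t,j)+(r_t-r_j)_+^2.
> $$
> Then $\mathrm{cost}(t,j)\ge\mathrm{cost}(t,t)+g$ for $j\ne t$. In particular $\kappa_0=0$ and $\kappa_j\ge g$ for $j\ge1$.

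*Proof.* We have $\mathrm{cost}(t,t)=\lambda Q_t$, and $\Delta_0$ is the smallest increment. For $j>t$, (3) bounds the excess cost below by $(\lambda-\rho^2)(Q_j-Q_t)\ge g$. For $j<t$, Proposition B.1 bounds it below by

$$
(1-\lambda)(Q_t-Q_j)+(1-\rho^2/2)\big[(r_t-r_j)^2-(Q_t-Q_j)\big]\ge g.
$$

The last assertion is the case $t=0$. ∎

### B.2 Proof of Theorem 2

Translate so that $b_0=0$, and let $\beta=b/R$. By (3), $\|\eta_j\|^2\le Q_j$, so $\|\beta_j\|\le C_T$. We choose a small $\varepsilon$, then $\sigma_0$, then $R_0$. Constants $c>0$ may depend on $T,k,\theta,\varepsilon$.

**The target.** Codebook $j$ consists of

$$
N_j=\big\lceil e^{(r_j+\varepsilon)^2R^2/2}\big\rceil
$$

independent uniform points of $\{\pm\sigma\}^n$. Choose $j$ with probability proportional to $e^{-\kappa_jR^2/2}$. Then output $(b_j,Y)$, with $Y$ uniform in codebook $j$.

**A reference path.** The Euler path of the cube is given coordinatewise by

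$$
\zeta_0=x_0^{(2)},\qquad m_t^{\rm cube}=\sigma\tanh(\sigma r_t\zeta_t),\qquad\zeta_{t+1}=\zeta_t+\Delta_tm_t^{\rm cube}.
$$

Set $z_t^\circ=(x_0^{(1)}+R\xi_t,\zeta_t)$. This path does not depend on the codebooks. Define

$$
y_t=r_t\zeta_t,\qquad h_t=\sigma\|y_t\|,\qquad\Lambda_t=\sum_i\log\cosh(\sigma y_{t,i}).
$$

With probability $1-o(1)$,

$$
\|x_0^{(1)}\|\le\sqrt R,\qquad\big|\|x_0^{(2)}\|^2-n\big|\le n^{3/4},\qquad\sum_i(x^{(2)}_{0,i})^4\le4n.
$$

Fix such an $x_0$. Each coordinate of $\zeta_t$ is its initial value times a factor in $[1,1+C_T\sigma^2]$. Hence $\|m_t^{\rm cube}\|\le C_T\sigma R$. Using $\log\cosh x\ge x^2/2-x^4/12$, and taking $\sigma_0$ small and $R$ large, we also get

$$
h_t\le(r_t+\varepsilon/2)R,\qquad\Lambda_t\ge(r_t^2/2-\varepsilon)R^2.\tag{7}
$$

The next two estimates are over the random codebooks.

**An upper bound for every codebook.** Let $Z_{tj}$ be the average of $e^{\langle y_t,Y\rangle}$ over codebook $j$. Put $\alpha=\min\{1,(r_j+\varepsilon)/(r_t+\varepsilon)\}$. Subadditivity of $x^\alpha$ and $\cosh x\le e^{x^2/2}$ give

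$$
\mathbb EZ_{tj}^\alpha\le N_j^{1-\alpha}e^{\alpha^2h_t^2/2}\le2\exp\Big(\tfrac12\alpha R^2\big[(r_t+\varepsilon)^2-(r_t-r_j)_+^2\big]\Big).
$$

By Markov's inequality, except with probability $e^{-cR^2}$,

$$
\log Z_{tj}\le\tfrac12R^2\big[r_t^2-(r_t-r_j)_+^2\big]+C_T\varepsilon R^2.\tag{8}
$$

**Codebook $t$ imitates the cube at step $t$.** For $Y$ uniform on the cube, let $W=e^{\langle y_t,Y\rangle-\Lambda_t}$. Then $\mathbb EW=1$ and $\mathbb E[YW]=m_t^{\rm cube}$. The function $x^2/2-\log\cosh x$ is convex and vanishes at zero, which implies

$$
\mathbb EW^{1+a}\le e^{a(1+a)h_t^2/2}\qquad(a>0).
$$

Choose $h=(r_t+\varepsilon/2)R$, $a=\varepsilon R/(2h)$ and $K=e^{(1+2a)h^2/2}$. Then

$$
\mathbb E[W;W>K]\le K^{-a}\,\mathbb EW^{1+a}\le e^{-\varepsilon^2R^2/8},\qquad K/N_t\le e^{-\varepsilon^2R^2/8}.
$$

Let $f$ be any vector function with $\|f\|\le1$. Split $fW$ at $W=K$; the truncated part has second moment at most $K$. The codebook average of $fW$ therefore differs from $\mathbb E[fW]$ by at most

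$$
\sqrt{K/N_t}+2\mathbb E[W;W>K]\le3e^{-\varepsilon^2R^2/16}
$$

in expected norm. Apply this to $f=1$ and $f=Y/R$. Except with probability $e^{-cR^2}$,

$$
Z_{tt}\ge\tfrac12e^{\Lambda_t},\tag{9}
$$

and the posterior mean within codebook $t$ is within $e^{-cR^2}$ of $m_t^{\rm cube}$.

**Component $t$ dominates at step $t$.** All codewords have norm $R$. So at $z_t^\circ$, the log-weight of component $j$ is, up to a term independent of $j$,

$$
-\tfrac12R^2\big[\kappa_j+A(t,j)\big]+\log Z_{tj}+O(R^{3/2}).
$$

Take $\varepsilon$ small relative to $g/C_T$. By (7)–(9) and Proposition B.2, each $j\ne t$ has posterior weight at most $e^{-gR^2/4}$. Thus

$$
\|m(z_t^\circ,r_t)-(b_t,m_t^{\rm cube})\|\le e^{-cR^2}.
$$

**The actual path.** We have $z_0=z_0^\circ$ and $z_{t+1}^\circ=z_t^\circ+\Delta_t(b_t,m_t^{\rm cube})$. The support has diameter $O(R)$, so $m(\cdot,r_t)$ is $O(R^2)$-Lipschitz. Over $T$ steps the errors grow by at most a factor $R^{O(T)}$. Decreasing $c$ gives the estimate in item 2.

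**Fixing the codebooks.** By Fubini's theorem and Markov's inequality, all but an $o(1)$ fraction of codebook choices work for a $1-o(1)$ fraction of noises.

The mean and second-moment matrix of codebook $0$ differ from $0$ and $\sigma^2I_n$ with mean squared errors at most $R^2/N_0$ and $R^4/N_0$. All other components have total prior mass at most $Te^{-gR^2/2}$. So item 1 also holds for all but an $o(1)$ fraction of choices. Fix a choice that satisfies both items. ∎

### B.3 Proof of Theorem 3

Identify vectors in $\mathbb R^k$ with vectors in $\mathbb R^k\times\{0\}$. Set $z_t^\circ=x_0+R\xi_t$ and $m_t^\circ=m(z_t^\circ,r_t)$.

By (1) and the hypothesis, $\|z_t-z_t^\circ\|=o(1/R)$ in probability. The denoiser is $O(R^2)$-Lipschitz, so $\|m_t^\circ/R-\beta_t\|\to0$ in probability. By boundedness, this also holds in $L^2$.

Let $V_t$ be the expected trace of the posterior covariance at $z_t^\circ$, and let $V_t^{(1)}$ be its arm part. Gaussian integration by parts gives

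$$
\mathbb E\langle x_0,m_t^\circ\rangle=r_tV_t,\qquad r_tV_t^{(1)}=\mathbb E\langle x_0^{(1)},m_t^{\circ(1)}\rangle=O(R).
$$

Thus $V_t^{(1)}=o(R^2)$ for $t\ge1$. The same holds at $t=0$ by assumption. Hence $V_t\le R^2+o(R^2)$.

Define

$$
U_t(X)=r_t\langle x_0,X\rangle-\tfrac12\|R\xi_t-r_tX\|^2,\qquad H_t=\mathbb E\log\int e^{U_t}\,d\mu.
$$

The posterior at $z_t^\circ$ is $\pi_t^\circ\propto e^{U_t}\mu$.

**Comparing forward in time.** Jensen's inequality gives $H_{i+1}-H_i\ge\mathbb E\,\mathbb E_{\pi_i^\circ}[U_{i+1}-U_i]$. Since $\xi_{i+1}-r_{i+1}\beta_i=\xi_i-r_i\beta_i$, the squared-mean terms cancel up to $o(R^2)$. Therefore

$$
H_{i+1}-H_i\ge\Delta_ir_iV_i-\tfrac12(r_{i+1}^2-r_i^2)V_i-o(R^2)\ge-\tfrac12\Delta_i^2R^2-o(R^2).\tag{10}
$$

**Comparing backward in time.** Fix $t<j$. Each $U_i$ is a sum of an arm term and a second-block term. Define $\widetilde H$ like $H$, using the arm term of $U_t$ and the second-block term of $U_j$.

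In law, $r_jx_0^{(2)}=r_tx_0^{(2)}+\sqrt{r_j^2-r_t^2}\,G$ with an independent standard Gaussian $G$. Moving the expectation over $G$ inside the logarithm shows that $\widetilde H\le H_t$.

On the other hand, Jensen's inequality under $\pi_j^\circ$ gives

$$
\widetilde H-H_j\ge\tfrac12R^2\big[A(j,j)-A(t,j)\big]+\tfrac12(r_j^2-r_t^2)V_j^{(1)}-o(R^2).
$$

Here the term involving $\langle x_0^{(1)},X^{(1)}\rangle$ has expectation $O(R)$ and is absorbed in the error.

Combine these bounds with (10), summed over $t\le i<j$:

$$
\tfrac12R^2\big[A(j,j)-A(t,j)\big]\le H_t-H_j+o(R^2)\le\tfrac12R^2(Q_j-Q_t)+o(R^2).
$$

Divide by $R^2$ and let $R\to\infty$. This gives $\rho(\beta)\le1$. ∎

## Appendix C. The Zigzag Example

Let $k=1$, $q=p-1$, $L=\min(q,T-q)$ and $\delta=1/(5\sqrt L)$. Let $\beta_t=0$ for $t\le q-L$. Let it alternate $\delta,0,\delta,\dots$ over the next $L$ steps, and stay constant after step $q$.

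> **Proposition C.1.** This curve has $\rho(\beta)\le4/5$, and
> $$
> \sum_{t=1}^qu_t|\beta_t-\beta_{t-1}|>\tfrac12\delta Lu_q\ge\Gamma_p/10.
> $$

*Proof.* For $j\le q-L$, the numerators in (3) vanish. For $j>q$, they vanish or equal those for $j=q$, with larger denominators. It remains to treat $q-L<j\le q$.

Factoring the difference of squares gives $A(j,j)-A(t,j)\le2\delta^2r_j(r_j-r_t)$. By (4), $u_{i+1}^3-u_i^3\le4T\Delta_i^2$, so $Q_j-Q_t\ge u_j^2(r_j-r_t)/(4T)$. The ratio is at most

$$
8\delta^2\,\frac{j(T-j)}T\le8\delta^2\min(j,T-j)\le16L\delta^2=\frac{16}{25}.
$$

Each of the $L$ jumps has weight $u_t>u_q/2$. Finally $L\ge q/u_q$, so $\sqrt L\,u_q\ge\sqrt{qu_q}=\Gamma_p$. ∎

Apply Theorem 2 to $b=R\beta$ and call the resulting target $\mu$. For large $R$, it lies within $1.03R$ of its mean. By (1), $B_p\ge R\Gamma_p/10$ with probability $1-o(1)$. Replacing $R$ by $R/1.03$ proves the converse in Theorem 1.

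**Proof of Corollary 4.** Take $R=\sigma\sqrt n$. The moment claim and item 1 follow from Theorem 2, because $x_T=m_{T-1}$.

By (1), the mean speed under either target is $\sqrt n\,(1+O_T(\sigma)+o(1))$, and the same holds in the second block alone. The bend of $\nu$, and that of the second block of $\mu$, is $O_T(\sigma R)=O_T(\sigma^2\sqrt n)$. Together with $B_p(\mu)\ge R\Gamma_p/10$, this proves item 2 and the second half of item 3.

The arm velocity is $R(\beta_t-\eta_t)+O(\sqrt R)$. The quantity $\beta_t-\eta_t$ vanishes for $t\le q-L$, and has size at most $\delta u_q$ on the next $L$ steps. So the arm's mean speed is at most $R\delta Lu_q/p+O(\sqrt R)$. Its bend is at least $R\delta Lu_q/2$. The ratio is at least $p/2-o(1)$, which completes item 3. ∎

## References

- Benton, De Bortoli, Doucet and Deligiannidis (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*.
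- Biroli, Bonnaire, De Bortoli and Mézard (2024). Dynamical regimes of diffusion models. *Nature Communications* 15.
- Chatterjee and Diaconis (2018). The sample size required in importance sampling. *Annals of Applied Probability* 28.
- Derrida (1981). Random-energy model: An exactly solvable model of disordered systems. *Physical Review B* 24.
- Gao and Jiao (2026). Distribution-free regularity bounds for diffusion models. arXiv:2612.37978.
- Kou and Wang (2026). Lower bounds for parallel diffusion sampling. arXiv:2610.09166.
- Rao, Zhao, Fei, Guo, Guo and Xiong (2026). The geometry of flow-matching uncertainty. arXiv:2607.27933.
- Wan, Wang, Mishne and Wang (2024). Elucidating flow matching ODE dynamics via data geometry and denoisers. arXiv:2412.18730.
- Xun and Price (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.
- Zhao et al. (2026). Stable but wrong: Revisiting flow matching uncertainty in autonomous driving. arXiv:2612.34088.
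- Score accuracy and the query complexity of diffusion sampling (2026). arXiv:2612.27482.
- Settling the query complexity of diffusion model sampling (2026). arXiv:2612.31494.
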